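# Probabilistic Models Lower the Optimal Dimension Exponent from 3/2 to 5/4 for Maximum-Norm Criticality in Derivative-Free Box Constrained Optimization with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

We study the number of exact function values needed to find a point of a box in $R^n$ whose KKT residual is at most $\varepsilon$ in the maximum norm. The objective has an $L$-Lipschitz Hessian and initial gap at most $\Delta$, and $K=\Delta L^{1/2}\varepsilon^{-3/2}$. Given $L$ and $\Delta$, a cubic regularization algorithm with probabilistic quadratic models succeeds with high probability after $O(n^2+n^{5/4}K)$ strictly feasible evaluations, up to a logarithmic factor. Conversely, let $\gamma>0$, let $n$ be large, and let $K\le\exp(n^{c})$ for a suitable $c=c(\gamma)>0$. In the worst case over boxes and objectives, every randomized algorithm then needs $n^{-\gamma}(n^2+n^{5/4}K)$ evaluations, and every deterministic algorithm needs $n^{-\gamma}(n^2+n^{3/2}K)$. The deterministic exponent is also attained.

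## 1. Introduction

The subject of this paper is the problem

$$\min f(y)\quad\text{s.t.}\quad y\in\Omega=\{y\in R^n:\ l_i\le y_i\le u_i,\ i=1,\dots,n\},\tag{1}$$

where $-\infty\le l_i<u_i\le+\infty$, the Hessian of $f$ is $L$-Lipschitz on $\Omega$, and only exact values of $f$ are available. We start from a point whose value is within $\Delta$ of the infimum, and seek a point at which every component of the KKT residual is at most $\varepsilon$. Put $K=\Delta L^{1/2}\varepsilon^{-3/2}$.

He, Wang, and Zhu [1] treated (1) by cubic regularization of probabilistic quadratic models. Their approach raises a basic question: do random models need fewer evaluations than all deterministic methods, and if so, how many fewer? We obtain the following answer.

| Algorithms | Evaluations that suffice | Evaluations needed in the worst case |
|---|---|---|
| Randomized, success probability $2/3$ | $O\big(n^2+n^{5/4}K\sqrt{\log(n(K+2))}\big)$ | $n^{-\gamma}(n^2+n^{5/4}K)$ |
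| Deterministic | $O(n^2+n^{3/2}K)$ | $n^{-\gamma}(n^2+n^{3/2}K)$ |

The lower bounds hold for every $\gamma>0$, provided that $n\ge n_0(\gamma)$ and $K\le\exp(n^{c(\gamma)})$. The deterministic upper bound is essentially known [2]. The other three bounds are the contribution of this paper.

Section 2 discusses earlier work. Section 3 gives the algorithm and Section 4 its analysis. The hard problems are built in Section 5, and the lower bounds are derived in Section 6.

## 2. Literature Review

Nesterov and Polyak [3] proved the $O(\varepsilon^{-3/2})$ iteration bound for cubic regularization. Cartis et al. extended it to convex constraints in [4]. In [5], they gave a finite-difference version with about $n^2\varepsilon^{-3/2}$ evaluations. Doikov and Grapiglia [2] used the lazy Hessians of [6] to reach $O(n^{3/2}\varepsilon^{-3/2})$, also under convex constraints. Without constraints, Adil et al. [7] need $\tilde O(n^{1/3}\varepsilon^{-3/2})$ gradients, which corresponds to $\tilde O(n^{4/3}\varepsilon^{-3/2})$ values. Wu et al. [8] proved a matching lower bound for gradients.

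These results use the Euclidean norm. We use the maximum norm, as does the stopping test of L-BFGS-B [9]. For this test, the best earlier bound for (1) known to us is the one inherited from [2].

Probabilistic models were analyzed by Bandeira et al. [10] for trust regions and by Cartis and Scheinberg [11] for cubic regularization. They are known to save evaluations when the Hessian is sparse [12]. Peng et al. [13] separated randomized from deterministic methods under a bound on the curvature trace, and [14] gives separations in fixed dimension. On the other hand, Xia and Yuan [15] showed that randomization does not improve the order $n\varepsilon^{-2}$ for Lipschitz gradients and the Euclidean test in high dimension. Our separation assumes no sparsity or spectral structure.

The algorithm combines several known tools:

- lazy Hessians [2, 6];
- regularization in a nonsmooth norm [16];
- random sign differences [17];
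- recursive gradient estimates [18, 19].

Shao et al. [20] already used the last two together in the maximum norm, for first-order models.

In the lower bounds, hidden directions come from Carmon et al. [21]. A hierarchy of blocks with separate coordinates at each height appears in [8]. The change of measure follows the adaptive sensing argument of [22]. The main new device is a box constrained quadratic program that encodes a hidden tournament. Its useful decrease is small, yet its critical points cannot be found without nearly $n^2$ evaluations.

*2.1. Notations.* We use the following throughout.

- $\|\cdot\|$ is the Euclidean norm, or the operator norm of a matrix or multilinear form.
- $\nabla^p$ is the $p$th derivative.
- $e_j$ is a coordinate vector and $\mathbf 1$ is the vector of ones.
- $N_\Omega(y)$ is the normal cone and $P_\Omega$ is the projection onto $\Omega$.
- $\langle z\rangle=(1+\|z\|^2)^{1/2}$.
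- $\psi$ is a fixed nondecreasing $C^\infty$ function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $C$ denotes absolute constants.

## 3. Development of the Algorithm

**Assumption 1.** $f\in C^2(R^n)$, $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for $x,y\in\Omega$, and $y_0\in\Omega$ satisfies $f(y_0)-\inf_\Omega f\le\Delta$.

**Definition 1.** For $y\in\Omega$, let

$$\chi(y)=\min_{\nu\in N_\Omega(y)}\|\nabla f(y)+\nu\|_\infty,\qquad \kappa(y)=\|y-P_\Omega(y-\nabla f(y))\|_\infty .\tag{2}$$

Then $\kappa\le\chi$. Moreover, $\chi(y)\le\varepsilon$ if and only if $\nabla f(y)^Td\ge-\varepsilon\|d\|_1$ for all feasible directions $d$ at $y$.

**Definition 2.** An algorithm receives $\Omega,y_0,L,\Delta,\varepsilon$, evaluates $f$ at adaptively chosen points, and returns $y\in\Omega$. It succeeds if $\chi(y)\le\varepsilon$.

Let $N_{\rm det}(n,K)$ be the least evaluation budget with which a deterministic algorithm succeeds on all problems (1) satisfying Assumption 1. Define $N_{\rm rand}(n,K)$ likewise for measurable randomized algorithms that succeed with probability at least $2/3$ on each problem.

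Rescaling the variables and the values leaves $K$ unchanged. In Sections 3 and 4 we therefore take $L=\varepsilon=1$ and $\Delta=K$. The subproblem is

$$\min\ \varphi_k(d)=g_k^Td+\tfrac12d^TH_kd+\tfrac{\sigma}{3}\|d\|_1^3\quad\text{s.t. } y_k+d\in\Omega .\tag{3}$$

An old Hessian predicts most of the change in the gradient along a step. The algorithm, called RCR for recursive cubic regularization, samples only the remainder.

*3.1. Initialization Step.* Choose $R\ge1$ and $\zeta\in(0,1/2)$. Set

$$\sigma=128R^2,\quad k_*=256RK+1,\quad \Lambda=\ln\frac{2nk_*}{\zeta},\quad r=\frac{\sqrt{n/\Lambda}}{R},\quad \beta=2^{15}R^2r\Lambda .\tag{4}$$

Compute $H_0$ and $g_0$ at $y_0$ by coordinate differences. Set $k=0$.

*3.2. Main Step*

Step 1: let $d_k$ solve (3). Set $y_{k+1}=y_k+d_k$, and call $t_k=\|d_k\|_1$ the length of the step.

Step 2: if $t_k\le1/(16R)$ or $t_0+\dots+t_k>16K$, return $y_{k+1}$.

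Step 3: if the total length since the last Hessian computation exceeds $R$, compute $H_{k+1}$ and $g_{k+1}$ at $y_{k+1}$ by coordinate differences and go to Step 6. Otherwise set $H_{k+1}=H_k$.

Step 4: if the total length since the last coordinate-difference gradient exceeds $r$, compute $g_{k+1}$ by coordinate differences and go to Step 6.

Step 5: draw $b_k=\lceil\beta t_k\rceil$ independent uniform vectors $\omega_i\in\{-1,1\}^n$. Let $v_k=\nabla f(y_{k+1})-\nabla f(y_k)-H_kd_k$. Compute difference approximations $\alpha_i$ of $\omega_i^Tv_k$, and set

$$g_{k+1}=g_k+H_kd_k+\frac1{b_k}\sum_{i=1}^{b_k}\alpha_i\omega_i .\tag{5}$$

Step 6: increase $k$ by one and go to Step 1.

**Remark 1.** Differences at $y$ are taken around a nearby interior point, with increments so small that all samples are interior. By Assumption 1, $O(n^2)$ values give a symmetric $H$ with $\|H-\nabla^2f(y)\|\le1$. This also gives a known bound on $\|\nabla^2f\|$ near the later iterates. Two values therefore give any directional derivative to any prescribed accuracy. We prescribe $1/(64(2k_*+1))$.

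**Remark 2.** Only evaluations are counted. The analysis does not need a global solution of (3): any stationary point with $\varphi_k(d_k)\le0$ will do.

## 4. Global Complexity Analysis

By Step 3 and Remark 1,

$$\|H_k-\nabla^2f(y_k)\|\le R+1\le2R .\tag{6}$$

**Lemma 1.** *With probability at least $1-\zeta$, all models satisfy $\|g_k-\nabla f(y_k)\|_\infty\le1/32$.*

*Proof.* Step 2 allows at most $k_*$ iterations, so the difference errors contribute at most $1/64$ in total.

When Step 5 is executed, the bound (6) holds on the whole segment $[y_k,y_{k+1}]$. Hence $\|v_k\|\le2Rt_k$. Component $j$ of $(\omega^Tv_k)\omega-v_k$ is the Rademacher sum $\sum_{i\ne j}[v_k]_i[\omega]_i[\omega]_j$. Given the past, the sampling error $\eta_k$ of (5) in this component therefore satisfies

$$E\,e^{\lambda\eta_k}\le\exp\Big(\frac{\lambda^2\|v_k\|^2}{2b_k}\Big)\le\exp\Big(\frac{\lambda^2}{2}\cdot\frac{4R^2t_k}{\beta}\Big),\qquad\lambda\in R .$$

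The lengths in a run of consecutive executions of Step 5 sum to at most $r$. By the maximal inequality for the exponential supermartingale, a partial sum of the $\eta_k$ in such a run exceeds $1/64$ in absolute value with probability at most

$$2\exp\big(-\beta/(2^{15}R^2r)\big)=2e^{-\Lambda}.$$

A union bound over $j$ and the first index of the run completes the proof. □

**Lemma 2.** *Suppose that $\|g_k-\nabla f(y_k)\|_\infty\le1/32$. If $t_k\le1/(16R)$, then $\chi(y_{k+1})\le1$. Otherwise $f(y_k)-f(y_{k+1})\ge t_k/16$.*

*Proof.* Write $t=t_k$ and note that $\|d_k\|\le t$. Stationarity in (3) gives $(g_k+H_kd_k)^Td\ge-\sigma t^2\|d\|_1$ for all feasible directions $d$ at $y_{k+1}$. With (6),

$$\chi(y_{k+1})\le\sigma t^2+\tfrac1{32}+2Rt+\tfrac12t^2 ,$$

which is less than $1$ in the first case. In the second case, $\varphi_k(d_k)\le0$ and Taylor's formula give

$$\frac{f(y_k)-f(y_{k+1})}{t}\ge t^2\Big(\frac\sigma3-\frac Rt-\frac16\Big)-\frac1{32}\ge\frac{26}{256}-\frac1{32}\ge\frac1{16}.\qquad\square$$

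**Theorem 1.** *Let Assumption 1 hold. With $R=n^{3/4}$, algorithm RCR succeeds with probability at least $1-\zeta$. It uses*

$$O\Big(n^2+n^{5/4}K\sqrt{\log(n(K+2)/\zeta)}\Big)\tag{7}$$

*evaluations, all in the interior of $\Omega$. With $R=n^{1/2}$ and $r$ replaced by $0$, it is deterministic and succeeds with $O(n^2+n^{3/2}K)$ evaluations.*

*Proof.* On the event of Lemma 1, the steps longer than $1/(16R)$ have total length at most $16K$, by Lemma 2. The algorithm therefore stops after a short step, and Lemma 2 shows that it succeeds.

In every run, Step 3 recomputes the model at most $16K/R$ times, and Step 4 recomputes the gradient at most $16K/r$ times. Also $\sum b_k\le16K\beta+256RK$. The cost is thus

$$O\big(n^2+K(n^2/R+R\sqrt{n\Lambda})\big),$$

which gives (7). If $r=0$, Step 5 never occurs, and the cost is $O(n^2+K(n^2/R+Rn))$. □

## 5. Properties of the Hard Problems

Fix an integer $h\ge20$, and let the integer $B$ be sufficiently large in terms of $h$. Put

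$$T=B^h,\qquad m=B^{13}T,\qquad c_\ell=(16B)^\ell,\qquad \tau=\frac1{8h}.$$

We write $a\lesssim b$ when $a\le B^Cb$ with $C$ independent of $h$. The dimension will be about $B^{h+14}$, so these factors are $n^{O(1/h)}$.

*5.1. The Quadratic Block.* Consider the complete ordered $B$-ary tree with its $T$ leaves at level $0$ and its root at level $h$. A *table* is a tuple $A=(A_1,\dots,A_h)$ of $m\times T$ matrices whose columns are indexed by the leaves.

**Definition 3.** A *tournament* chooses a child and a row $j(v)\in\{1,\dots,m\}$ for each internal node $v$. Following chosen children from $v$ leads to a leaf $a(v)$. For a leaf, $a(v)=v$.

If $v$ has level $\ell\ge1$, its *marked entry* is entry $(j(v),a(v))$ of matrix $\ell$. The marked entry of the root is the *key*. Let $S$ be the table with ones at the marked entries and zeros elsewhere.

For $P\ge1$, a table $A$, taken together with a tournament, is *$P$-admissible* if all entries of $A-S$ have absolute value at most $B^{-6}$ and $\|A_\ell\|\le P$ for all $\ell$.

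We form an acyclic network on the nodes of the tree and one terminal vertex. A node $v$ of level $\ell$ has the following outgoing edges, which are also said to have level $\ell$.

- For each leaf of the subtree of $v$, a *token edge* leads to the next sibling of $v$, or to the terminal if there is none. The edge for $a(v)$ is *correct*, and the others are *wrong*.
- If $\ell\ge1$, a *descent edge* leads to the first child of $v$.

The network does not depend on the tournament. A path has at most $B$ edges of each level. A *route* is a path from the root to the terminal. The *plain path* from a vertex to the terminal descends whenever it can.

The variables are a flow $x$, with one component in $[0,2]$ per edge, and vectors $w_\ell\in[0,1]^m$ of level $\ell=1,\dots,h$. Let $x_\ell\in R^T$ be the flow on the token edges of level $\ell$, and put $\xi_\ell=x_{\ell-1}+(16B)^2x_\ell$. For each node $v$, let $b_v(x)$ be its outflow minus its inflow, reduced by $1$ at the root. Define

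$$\begin{aligned}
q_0&=m^5\|b(x)\|^2+\sum_{\ell=1}^h\big[(c_{\ell+1}-c_\ell)\mathbf 1^Tx_\ell+\tau c_{\ell-1}\mathbf 1^Tw_\ell\big],\\
q_A&=-\sum_{\ell=1}^hc_{\ell-1}\,w_\ell^TA_\ell\,\xi_\ell,\\
\theta_A&=\psi\big(2-8\|w_h-e_{j(\rm root)}\|^2-8\|x_h-e_{a(\rm root)}\|^2\big).
\end{aligned}\tag{8}$$

The mechanism is as follows. Flow on the correct edges of the children of $v$ raises component $j(v)$ of $w_\ell$. This makes the correct edge of $v$ profitable, and the flow moves on to the next sibling.

Let $\delta=(P/T)^{1/2}$. Let $X$ be the vector obtained by multiplying each variable of level $\ell$ by $\delta B^{-2}c_\ell$. It ranges over a compact box $\Omega_0$. We regard $Q_0=\delta q_0$, $Q_A=\delta q_A$ and $\theta_A$ as functions of $X$.

Call $X$ *regular* if $\|x_\ell\|_1\le2B$ and $\|w_\ell\|_1\le B^4$ for all $\ell$. We have $Q_0\ge0$ on $\Omega_0$. Equality holds at the regular point $X^\circ$ with $w=0$ and unit flow $x^\circ$ on the plain route.

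**Lemma 3.** *Let $A$ be a convex combination of admissible tables. Suppose that $X\in\Omega_0$ has $\chi(X)\le2$ for the function $Q_0+Q_A$. Then $X$ is regular. If $A$ itself is admissible, then $\theta_A(X)=1$.*

*Proof.* In the original variables, the hypothesis reads

$$\nabla(q_0+q_A)^Td\ge-2B^{-2}\sum_\ell c_\ell\|d^{(\ell)}\|_1\tag{9}$$

for every feasible direction $d$, where $d^{(\ell)}$ is its part of level $\ell$.

*(a) The flow.* Take $d=x^\circ-x$, with $w$ fixed. The penalty contributes $-2m^5\|b(x)\|^2$ to the left side of (9). All other terms of (9) are at most $Cm^3$ in absolute value. Thus $\|b(x)\|_1^2\le m\|b(x)\|^2\le C/m$, and so $\|b(x)\|_1\le1/20$.

Decompose $x$ into positively weighted paths, from vertices of positive net outflow to vertices of negative net outflow. The total weight is at most $21/20$, and the routes have weight at least $19/20$. Hence every flow component is below $2$, $\|x_\ell\|_1\le2B$, and $\|\xi_\ell\|_1\le514B^3$.

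*(b) The vectors $w_\ell$.* Let $S$ be the corresponding convex combination of tournament tables. Its matrices are nonnegative, with column sums at most $1$. The derivative in $[w_\ell]_j$ is $c_{\ell-1}(\tau-[A_\ell\xi_\ell]_j)$. After division by $c_{\ell-1}$, the tolerance in (9) is $32/B$. Replacing $A_\ell$ by $S_\ell$ causes an error of at most $514B^{-3}$. Therefore

$$[w_\ell]_j>0\ \Rightarrow\ [S_\ell\xi_\ell]_j\ge\tau/2,\qquad [w_\ell]_j<1\ \Rightarrow\ [S_\ell\xi_\ell]_j\le2\tau .\tag{10}$$

The first implication gives $\|w_\ell\|_1\le1028B^3/\tau\le B^4$. So $X$ is regular.

*(c) The routes.* Now let $A$ be admissible. Call an internal node $v$ of level $\ell$ *open* if $[w_\ell]_{j(v)}<1$. Leaves are not open. By (10), an open node satisfies

$$[x_\ell]_{a(v)}\le2\tau,\qquad[x_{\ell-1}]_{a(v)}\le2\tau .\tag{11}$$

The *cost* of an edge is the partial derivative of $q_0+q_A$ with the penalty omitted. Descent edges cost $0$. The token edge of level $\ell$ for leaf $a$ costs

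$$c_{\ell+1}\big(1-[A_\ell^Tw_\ell]_a\big)-c_\ell-c_\ell[A_{\ell+1}^Tw_{\ell+1}]_a .$$

For $\ell=0$ only the last term is present, and for $\ell=h$ it is absent. By regularity, $[A_\ell^Tw_\ell]_a$ is within $B^{-2}$ of $[S_\ell^Tw_\ell]_a\in[0,1]$. This gives four facts.

- Every edge of level $\ell$ costs at least $-3c_\ell$. So a path starting at level $\ell$ costs at least $-4Bc_\ell=-c_{\ell+1}/4$.
- A wrong edge of level $\ell$ costs at least $c_{\ell+1}-3c_\ell$. So a path starting with it costs at least $3c_{\ell+1}/4$.
- The correct edge of an internal node of level $\ell$ that is not open costs at most $-3c_\ell/4$.
- A plain path costs at most $1$.

Consider a route of the decomposition and a node $v$ on it, of level $\ell\ge1$. If the route leaves $v$ by a wrong edge, replace its part after $v$ by the plain path. If it descends at $v$ and $v$ is not open, replace that part by the correct edge followed by the plain path. In both cases the cost falls by at least $c_\ell/2-1\ge c_\ell/4$.

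The difference of the two paths is a feasible direction and leaves $b(x)$ unchanged. By (9), its cost is at least $-8c_\ell/B$, a contradiction. Hence the routes of the decomposition use no wrong edges and descend only at open nodes.

*(d) The root.* Let $p(v)$ be the weight of the routes that descend at $v$. Suppose that $v$ is open, has level $\ell$, and satisfies $p(v)>2\tau$. If no child of $v$ were open, these routes would use the correct edges of all its children, including the chosen one. Then $[x_{\ell-1}]_{a(v)}\ge p(v)$, contrary to (11).

So $v$ has a first open child $v'$. All these routes reach $v'$, and (11) gives $p(v')\ge p(v)-2\tau$.

If the root were open, then $p({\rm root})\ge19/20-2\tau$. Since $19/20-2h\tau>2\tau$, repeating the argument would produce an open leaf. Thus the root is not open, and all routes use its correct edge. By (a), $\|x_h-e_{a(\rm root)}\|\le3/20$. By (10), $w_h=e_{j(\rm root)}$. Hence $\theta_A(X)=1$. □

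We next record the size of the block. As a function of $X$, term $\ell$ of $Q_A$ is a bilinear form of norm $\lesssim P/(\delta c_\ell)$. Its arguments have norm $\lesssim\delta c_\ell\sqrt T$ on $\Omega_0$. Also $1\le c_\ell\lesssim T$, and $|q_A|\lesssim T$ at regular points.

Consequently there is a number $\rho$ with $(PT)^{1/2}\le\rho\lesssim(PT)^{1/2}$ such that, for all $P$-admissible $A$,

$$\|\nabla^pQ_A\|\le\rho^{3-p}\ \text{ on }\Omega_0\quad(0\le p\le3),\qquad|Q_A|\le\rho\ \text{ at regular points}.\tag{12}$$

Since $\delta B^{-2}c_h\ge B^8$, we also have $\|\nabla^p\theta_A\|\le B^{-6}$ for $p=1,2,3$.

*5.2. Chaining the Blocks.* Let $0\le k\le B$. Take a complete binary tree of height $k$, in which a node $\alpha$ has left child $\alpha0$ and right child $\alpha1$. Give each leaf a $P$-admissible table, and each internal node a unit vector $\omega_\alpha\in R^{B^2}$. Add free variables $z_1,\dots,z_k\in R^{B^2}$. Set

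$$D_0=2\rho,\quad D_i=(2+5/B)D_{i-1},\quad\rho_i=D_{i-1}/B,\quad V_i(s)=2\int_{-\infty}^s\psi(t)\,\psi(2\rho_i+4-t)\,dt .$$

Then $D_k\le25\cdot2^k\rho$, $0\le V_i\le5\rho_i$ and $0\le V_i'\le2$. Moreover, $V_i=0$ on $(-\infty,0]$ and $V_i'=2$ on $[1,2\rho_i+3]$.

For a leaf $\alpha$ with table $A$, put $F_\alpha=Q_A-\rho$ and $\theta_\alpha=\theta_A$. For a node $\alpha$ of height $i\ge1$, put

$$\begin{aligned}
s_\alpha&=2\omega_\alpha^Tz_i-\langle z_i\rangle,\qquad\lambda_\alpha=\psi(s_\alpha/\rho_i-1),\qquad\theta_\alpha=\lambda_\alpha\theta_{\alpha1},\\
F_\alpha&=(1-\lambda_\alpha)F_{\alpha0}+\lambda_\alpha(F_{\alpha1}-D_{i-1})-V_i(s_\alpha+3\theta_{\alpha0}).
\end{aligned}\tag{13}$$

The hard problem has variables $y=(X,z)$ and data

$$f=Q_0(X)+\sum_{i=1}^k\langle z_i\rangle+F_{\rm root},\qquad\Omega=\Omega_0\times R^{kB^2},\qquad y_0=(X^\circ,0).\tag{14}$$

**Lemma 4.** *On $\Omega$ and for $p=1,2,3$, we have $\|\nabla^p\theta_\alpha\|\le B^{-4}$ and $\|\nabla^pF_\alpha\|\lesssim\rho^{3-p}$. In particular, $\|\nabla^3f\|\lesssim1$.*

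*Proof.* We have $\|\nabla^ps_\alpha\|\le C\langle z_i\rangle^{1-p}$. Wherever a derivative of $\lambda_\alpha$ is nonzero, $\langle z_i\rangle\ge s_\alpha\ge\rho_i$. Hence $\|\nabla^p\lambda_\alpha\|\le C\rho_i^{-p}\le B^{-6}$.

The function $\theta_\alpha$ is a product of at most $B+1$ factors with values in $[0,1]$ and first three derivatives bounded by $B^{-6}$. This gives the first bound. It follows that the $V_i$ term in (13) has its first three derivatives bounded by $C$.

Induction gives $|F_\alpha|\le2\rho^3+D_i$ at height $i$. Thus $|F_{\alpha1}-F_{\alpha0}-D_{i-1}|\lesssim\rho^2\rho_i$. Let $E_p(i)$ be the supremum of $\|\nabla^pF_\alpha\|$ over $\Omega$ and the nodes of height $i$. Leibniz's rule yields

$$E_p(i)\le E_p(i-1)+C\sum_{t=1}^{p-1}\rho_i^{-t}E_{p-t}(i-1)+B^C\rho^2\rho_i^{1-p}+C .$$

Use (12), $\rho_i\ge\rho/B$ and $k\le B$, successively for $p=1,2,3$. □

**Lemma 5.** *The function (14) satisfies $f(y_0)-\inf_\Omega f\le D_k$. If $\chi(y)\le B^{-2}$, then $\theta_{\rm root}(y)=1$.*

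*Proof.* By (12) and induction,

$$-D_i\le F_\alpha\le0\quad\text{at height } i,\text{ whenever } X\text{ is regular}.\tag{15}$$

Expanding (13) gives each node a weight, which is a product of factors $\lambda$ or $1-\lambda$ over its ancestors. The weights depend only on $z$ and sum to $1$ at each height. So $\nabla_Xf$ is within $6kB^{-4}\le6B^{-3}$ of $\nabla(Q_0+Q_{\bar A})$, where $\bar A$ is the weighted average of the tables.

By Lemma 3, $X$ is regular whenever $\chi(y)\le B^{-2}$. It is also regular whenever it minimizes $f(\cdot,z)$ over $\Omega_0$. The latter fact and (15) give $f\ge k-D_k$ on $\Omega$, while $f(y_0)\le k$. This proves the first claim.

Now let $\chi(y)\le B^{-2}$. We show by induction on the height that every node $\alpha$ of weight $1$ has $\theta_\alpha=1$. For a leaf, this is Lemma 3.

Let $\alpha$ have height $i\ge1$. If $\lambda_\alpha=1$, then $\alpha1$ has weight $1$, and $\theta_\alpha=\theta_{\alpha1}=1$. Suppose instead that $\lambda_\alpha<1$, so that $s_\alpha<2\rho_i$. Write $\omega=\omega_\alpha$ and $\pi=z_i/\langle z_i\rangle$. Up to an error $6B^{-3}$ from the $V$ terms of the ancestors, $\nabla_{z_i}f$ equals

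$$G=(1+\mu)\pi-2\mu\omega,$$

where

$$\mu=V_i'(s_\alpha+3\theta_{\alpha0})+\rho_i^{-1}\psi'(s_\alpha/\rho_i-1)\,(F_{\alpha0}-F_{\alpha1}+D_{i-1}).$$

Both terms of $\mu$ are nonnegative, by (15).

If $s_\alpha+3\theta_{\alpha0}\ge1$, then $\mu\ge2$ and $\omega^TG\le1-\mu\le-1$.

Otherwise $\lambda_\alpha=0$, so $\alpha0$ has weight $1$ and $\theta_{\alpha0}=1$. Thus $s_\alpha<-2$, that is,

$$\omega^T\pi<\tfrac12-\sqrt{1-\|\pi\|^2}.$$

This forces $\|\pi\|\ge1/3$. If $\omega^T\pi\le0$, then $\|G\|\ge\|\pi\|$. If $\omega^T\pi>0$, then $\|\pi\|^2>3/4$ and $\omega^T\pi<1/2$, so the part of $G$ orthogonal to $\omega$ has norm at least $2^{-1/2}$.

In all cases $\|G\|_\infty\ge1/(3B)>B^{-2}+6B^{-3}$. Since $z_i$ is free, this contradicts $\chi(y)\le B^{-2}$. □

## 6. Lower Bound Analysis

View tables as vectors of a Euclidean space, and identify entries with their coordinate vectors. A *measurement* is an inner product with the unknown table. For fixed $X$, the value $Q_A(X)$ is one measurement of $A$.

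Let $\Pi_i$ be the orthogonal projection onto the span of the first $i$ measurements. The *load* of a set $I$ of entries at time $i$ is $\sum_{e\in I}\|\Pi_ie\|^2$. Loads never decrease, and the total load is at most $i$. The load of a tournament node is that of all entries, in all $h$ matrices, whose columns are leaves of its subtree.

A strategy *exposes* the key if the key lies in the span of its measurements. Put $N_1=mTB^{-17}$.

**Lemma 6.** *Choose all children and rows of a tournament independently and uniformly. Let $A=S+Z$, where the entries of $Z$ are independent centered Gaussians of standard deviation $B^{-7}$. Then $A$ is $2\sqrt m$-admissible with probability at least $1-e^{-B^2/4}$. Any adaptive strategy with $N_1$ measurements exposes the key with probability at most $1/10$.*

*Proof.* An entry of $Z$ exceeds $B^{-6}$ in absolute value with probability at most $2e^{-B^2/2}$. We have $\|S_\ell\|\le\sqrt T$. A standard Gaussian $m\times T$ matrix has norm above $3\sqrt m$ with probability at most $e^{-m/2}$. These facts prove the first claim.

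We may assume that the strategy is deterministic and that its measurements $\phi_1,\phi_2,\dots$ are orthonormal. Let $v_h,\dots,v_0$ be the path of chosen children from the root. Let $I_\ell$ be the set of entries that defines the load of $v_\ell$. Let $I_{-1}$ consist of the marked entries of $v_1,\dots,v_h$. With $\Gamma=100(h+1)$, set

$$n_h=N_1,\qquad n_{\ell-1}=\Gamma n_\ell/B\quad(1\le\ell\le h),\qquad n_{-1}=\Gamma n_0/m\le B^{-16}.$$

Let $i_*$ be the first time at which some $I_\ell$ has load above $n_\ell$. For $-1\le\ell<h$, let $\mathcal E_\ell$ be the event that $i_*\le N_1$ and $\ell$ is the largest such index at time $i_*$. An exposed key has load $1$, so exposure implies one of these events.

Fix $\ell$. Consider the modified experiment in which the ones at the marked entries of the internal nodes $v_{\ell'}$, $\ell'>\ell$, are removed from $S$. Given the tournament, $\mathcal E_\ell$ is determined by the answers before time $i_*$. In both experiments each answer is conditionally Gaussian, with variance $B^{-14}$.

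The squared difference of the two means at step $i$ is at most $h\sum_{e\in I_{-1}}(\phi_i^Te)^2$. Before time $i_*$, these quantities sum to at most $hn_{-1}$. By the chain rule, the relative entropy of the stopped answer sequences is at most $h/(2B^2)$. By Pinsker's inequality, the two probabilities of $\mathcal E_\ell$ differ by at most $\sqrt h/B$.

In the modified experiment, condition on $v_{\ell+1}$ and on the whole run. Consider the last time, at most $N_1$, at which $I_{\ell+1}$ has load at most $n_{\ell+1}$. The event $\mathcal E_\ell$ requires the load of $I_\ell$ at that time to exceed $n_\ell$.

- If $\ell\ge0$, the modified table does not depend on the child chosen at $v_{\ell+1}$. This child is therefore uniform, and the expected load of $I_\ell$ is at most $n_{\ell+1}/B$.
- If $\ell=-1$, the rows $j(v_1),\dots,j(v_h)$ are uniform, and the expected load of $I_{-1}$ is at most $n_0/m$.

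Markov's inequality bounds the modified probability by $1/\Gamma$. The probability of exposure is thus at most $(h+1)(1/\Gamma+\sqrt h/B)\le1/10$. □

Against a deterministic strategy, a table of much smaller norm suffices. We use the matrix Freedman inequality [23, Corollary 1.3]. Let $M_t$ be martingale differences of size $d_1\times d_2$ with $\|M_t\|\le b$, and let $E_t$ denote expectation given the past. If $\|\sum E_tM_tM_t^T\|\le V$ and $\|\sum E_tM_t^TM_t\|\le V$ almost surely, then

$$\Pr\Big(\big\|\textstyle\sum M_t\big\|\ge s\Big)\le(d_1+d_2)\exp\Big(-\dfrac{s^2}{2V+2bs/3}\Big).\tag{16}$$

**Lemma 7.** *For each deterministic strategy with $N_1$ measurements, there is a $B$-admissible table whose key the strategy does not expose.*

*Proof.* We build the table while answering, starting from zero. Call a node of level $\ell$ *heavy* if its load exceeds $mB^{\ell-15}$, and *light* otherwise. The root is always light, and each light internal node has a light child.

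Before answering measurement $i$, we *settle* all unsettled internal nodes in the subtrees of the nodes that are heavy at time $i$. In a final round $i=N_1+1$, we settle the remaining internal nodes, including the root.

A node $v$ settled in round $i$ was light at time $i-1$. Its chosen child is its first child that was light at time $i-1$. This child is a leaf or is settled in the same round. Hence $a(v)$ was light at time $i-1$.

In column $a(v)$ of the matrix for the level of $v$, at least $m/2$ entries $e$ therefore satisfy $\|\Pi_{i-1}e\|^2\le2B^{-15}$. Choose the marked entry $e$ uniformly among them, and add $e-\Pi_{i-1}e$ to the table. This does not change earlier answers. Measurement $i$ is then answered from the current table.

The final table $A$ is consistent with all answers. Its key satisfies $\|\Pi_{N_1}e\|<1$, so it is not exposed. It remains to show that $A$ is admissible with positive probability.

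Number the at most $T$ internal nodes in order of settlement. For node $t$, let $e^t$ be its marked entry, $\Pi^t$ the projection used, and $U^t$ the coordinate projection onto the matrix column containing $e^t$. Both projections are determined before $e^t$ is drawn. The $\Pi^t$ increase, and the $U^t$ are mutually orthogonal. We have

$$S-A=\sum_t\Pi^te^t,\qquad A=\sum_t(e^t-\Pi^te^t).$$

We use the dyadic decomposition of Rademacher and Menshov. Let $\lambda=1+\log_2T$ and $\Pi^0=0$. Each $\Pi^t$ is a sum of increments over dyadic index intervals, at most one for each of at most $\lambda$ scales. The increments of one scale are mutually orthogonal projections. By Cauchy–Schwarz, every table $Y$ satisfies

$$\sum_t\|U^t\Pi^tY\|^2\le\lambda\sum_{\text{increments }\Pi}\ \sum_t\|U^t\Pi Y\|^2\le\lambda^2\|Y\|^2 .$$

So, for either of the sequences $Y_t=\Pi^te^t$ and $Y_t=e^t-\Pi^te^t$,

$$\sum_tE_t(Y^TY_t)^2\le\frac{2(\lambda+1)^2}{m}\|Y\|^2 .\tag{17}$$

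By Cauchy–Schwarz again, $\sum_tE_tY_t$ has Euclidean norm at most $(\lambda+1)\sqrt{2T/m}\le B^{-6}/2$. We apply (16) to the centered sums.

- For one entry of $S-A$, take $b=3B^{-15/2}$, $V=2(\lambda+1)^2/m$ and $s=B^{-6}/2$. The failure probability is at most $2\exp(-B^{3/2}/8)$.
- For $A_\ell$, take $b=2$ and $s=B/2$. For a unit vector $\xi$, sum (17) over the tables whose only nonzero matrix is the $\ell$th and equals $\xi e_a^T$, $a\le T$. Do the same for $e_j\xi^T$, $j\le m$. This shows that $V=2(\lambda+1)^2\le B$ is valid. The failure probability is at most $2m\exp(-3B/32)$.

A union bound over the $hmT$ entries and $h$ matrices completes the proof. □

**Theorem 2.** *For each $\gamma>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $0<K\le\exp(n^c)$,*

$$N_{\rm rand}(n,K)\ge n^{-\gamma}\big(n^2+n^{5/4}K\big),\qquad N_{\rm det}(n,K)\ge n^{-\gamma}\big(n^2+n^{3/2}K\big).\tag{18}$$

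*This holds even if evaluations outside the box are allowed.*

*Proof.* Let $N_0=\lfloor N_1/2\rfloor$. We first show that an algorithm with at most $2^{k-1}N_0-1$ evaluations fails on the family (14). Treat its output as one more query. Extend the algorithm arbitrarily, so that it is defined for all answer sequences and never stops.

Number the leaves of the binary tree from left to right, and let $A^t$ be the table of leaf $t$. An ancestor of $t$ is *pending* if $t$ lies in its left subtree. Let $f^t$ be obtained from $f$ by replacing $F_\alpha$ with $F_{\alpha0}$ at all pending ancestors.

The value $f^t(y)$ is determined by $y$, the measurement $Q_{A^t}(X)$, the data of earlier leaves, and the vectors of the nodes whose left subtrees end before $t$. Induction from leaf $t$ up to the root in (13) gives

$$\theta_{A^t}(X)=0\ \text{ and }\ s_\alpha\le0\text{ for all pending }\alpha\quad\Longrightarrow\quad f(y)=f^t(y),\quad\theta_{\rm root}(y)=0 .\tag{19}$$

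By (8), each $X$ has at most one entry which, if it were the key, would make $\theta_A(X)>0$. We charge each query two measurements: $Q_A(X)$ and that entry. Then $\theta_A(X)>0$ implies that the key is exposed.

For a fixed query and a uniform $\omega_\alpha$, the spherical cap bound gives

$$\Pr(s_\alpha>0)\le e^{-B^2/8}.\tag{20}$$

*Randomized algorithms.* Take $P=2\sqrt m$. Draw the tables as in Lemma 6 and the vectors $\omega_\alpha$ uniformly, all independently.

Run the algorithm in phases $t=1,\dots,2^k$, answering with $f^t$ in phase $t$. The phase ends after $N_0$ answers. It ends early if a query has $\theta_{A^t}(X)>0$, and that query is passed unanswered to the next phase.

The table $A^t$ is independent of the earlier phases. By Lemma 6, each phase ends early with probability at most $1/10$. By Markov's inequality, at least $2^{k-1}N_0$ queries are answered with probability at least $4/5$.

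The queries of phase $t$ are independent of the vectors of its pending ancestors. By (20), the probability that some answered query violates the premise of (19) is at most $2^BN_0Be^{-B^2/8}$. The probability that some table is not admissible is at most $2^Be^{-B^2/4}$.

Thus, with probability at least $3/4$, all tables are admissible, the answers are true values of $f$, and the output has $\theta_{\rm root}=0$. By Lemma 5, there is an admissible instance on which the output has $\chi>B^{-2}$ with probability greater than $1/3$.

*Deterministic algorithms.* Take $P=B$, and use phases of exactly $N_0$ queries. Given the earlier phases, phase $t$ defines a deterministic measurement strategy. Choose $A^t$ by Lemma 7.

When the left subtree of $\alpha$ is finished, choose $\omega_\alpha$ so that $s_\alpha\le0$ at all queries made so far. This is possible by (20). By (19), all answers are true values of $f$, and the output has $\theta_{\rm root}=0$. By Lemma 5, it has $\chi>B^{-2}$.

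*Choice of parameters.* Let $B=\lfloor n^{1/(h+14)}\rfloor$. Problem (14) has at most $(h+2)T+hm+B^3\le n$ variables. Add dummy variables to reach $n$. Note that $n^2\lesssim N_0$.

By Lemmas 4 and 5, the problem satisfies Assumption 1 with Lipschitz constant $B^C$ and gap $25\cdot2^k\rho$. At tolerance $B^{-2}$, its value of $K$ is $2^k\rho'$, where $1\le\rho'\lesssim(PT)^{1/2}$ and $\rho'$ does not depend on $k$. Rescale it to the given $L$ and $\varepsilon$.

If $K\ge\rho'$, take $k=\lfloor\log_2(K/\rho')\rfloor$. With $c=1/(h+15)$, we have $k\le B$.

If $K<\rho'$, take $k=0$. Then $f$ is quadratic. Replacing it by $\eta f(y/\eta)$ on $\eta\Omega$, with small $\eta>0$, makes the gap as small as required. It does not change the residuals at corresponding points.

In both cases $2^k\ge(1+K/\rho')/3$. Hence the number of evaluations needed is at least

$$B^{-C}n^2\big(1+K(PT)^{-1/2}\big).$$

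We have $(PT)^{1/2}\lesssim n^{3/4}$ for $P=2\sqrt m$, and $(PT)^{1/2}\lesssim n^{1/2}$ for $P=B$. Since $C$ is absolute, a sufficiently large $h$ gives (18). □

The upper bounds of Theorem 1 also apply to the projected gradient test $\kappa(y)\le\varepsilon$, because $\kappa\le\chi$. This is the maximum-norm version of the measure in [1]. The lower bounds carry over when the tolerance is small.

**Corollary 1.** *There is an absolute constant $C_*$ such that Theorem 2 also holds for the test $\kappa(y)\le\varepsilon$, provided that $K\ge n$ and $L\varepsilon\le n^{-C_*}$.*

*Proof.* Use the hard problems for tolerance $2\varepsilon$ and exponent $\gamma/2$. For large $h$ we have $2^{3/2}\rho'\le n\le K$, so the final shrinking by $\eta$ is not needed.

By (8) and Lemma 4, the function (14) has $\|\nabla^2f\|\le n^C$ on $\Omega$. The rescaling multiplies lengths by at least $\sqrt{\varepsilon/L}$ and gradients by $2\varepsilon B^2$. Afterwards, for large $C_*$,

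$$\|\nabla^2f\|\le2B^2n^C\sqrt{L\varepsilon}\le n^{-1/2}.$$

Suppose that $\kappa(y)\le\varepsilon$, and let $y^+=P_\Omega(y-\nabla f(y))$. Since $y-\nabla f(y)-y^+\in N_\Omega(y^+)$,

$$\chi(y^+)\le\|y-y^+\|_\infty+\|\nabla f(y^+)-\nabla f(y)\|\le2\varepsilon .$$

Lemma 5 gives $\theta_{\rm root}(y^+)=1$. In the coordinates of (14), the distance from $y$ to $y^+$ is at most $\sqrt{nL\varepsilon}\le1$. So $\theta_{\rm root}(y)>0$, by Lemma 4. The failing outputs in the proof of Theorem 2 have $\theta_{\rm root}=0$, and therefore they fail this test too. □

For exact values and the maximum-norm test, Theorems 1 and 2 show that randomization saves a factor $n^{1/4+o(1)}$ when $K\ge n^{3/4}$ and $\log K=n^{o(1)}$. We have not removed the factor $n^{-\gamma}$ from the lower bounds. The construction relies on the bounds in (1), so it does not determine the exponents for unconstrained problems.
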